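# Estimating Gaussian Entropy with Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a Gaussian vector, and the mutual information between its parts, are determined by log-determinants of covariance matrices. When the dimension $P$ is a fixed fraction of the sample size $N$, they can be estimated with bounded error. When $P>N$, however, the sample covariance is singular, and the best possible accuracy has remained unknown. We determine it up to logarithmic factors. If $P/N\to c>1$ and the population eigenvalues lie in $[1/\kappa,1]$, the minimax error is $N^{1-\omega}$, where $\omega\in(0,1)$ is an explicit ratio of elliptic integrals depending on $c$ and $\kappa$. A correction computed from the sample eigenvalues attains this rate. Our main contribution is the lower bound, which compares two covariance priors of nearly linear rank through an exact likelihood ratio. The result extends to information gain and to Kullback–Leibler and Fréchet distances from an isotropic reference.

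## 1. Introduction

Entropy and mutual information are basic measures of spread and dependence in learning. For high-dimensional features they are often evaluated under a Gaussian model, where they become functions of covariance eigenvalues. So do the information gain of a linear channel and the Fréchet distance to an isotropic reference.

Specifically, let the rows of $X\in\mathbb R^{N\times P}$ be independent observations $\mathbf x_i\sim\mathcal N(0,\Sigma)$. We wish to estimate
$$\operatorname{tr}f(\Sigma)=\sum_{l=1}^P f(\lambda_l(\Sigma)).$$
The central case is $f=\log$, since the entropy is $\frac12\log\det(2\pi e\Sigma)$.

Cai, Liang and Zhou [1] showed that a bias-corrected sample log-determinant has bounded mean squared error if $P/N\to c<1$. For $P>N$ they proved a lower bound of order $P/N$. For well-conditioned $\Sigma$ and fixed $c>1$, this leaves the order of the error anywhere between $1$ and the trivial value $N$.

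The usual tools do not close this gap. Contour-integral estimators from random matrix theory [2], [3] fail for the logarithm when $c>1$, because of its singularity at the origin. One can replace $f$ by a polynomial [4] and use the unbiased moment estimators of Kong and Valiant [5]. This gives error $o(N)$, but their variance bounds grow superexponentially with the degree and do not save a power of $N$. For lower bounds, the likelihood analysis of spiked models [6] compares a fixed number of spikes with white noise, and these change the entropy only by a constant. Recent work treats linear functionals of regression vectors when $c>1$ [7] and the sample complexity of the Fréchet distance [8]. To our knowledge, the minimax exponent for the log-determinant has not been determined.

We settle this question in two steps. (i) We construct two priors on $\Sigma$ that generate indistinguishable data, although their entropies differ by order at least $N^{1-\omega}/\log^4N$. (ii) We construct an efficiently computable estimator with error $o(N^{1-\omega})$. Each prior in (i) has $N^{1-o(1)}$ spikes, so we compare the priors directly, without passing through white noise. We then measure their entropy difference by adding one auxiliary observation.

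The pairing of polynomial approximation with two priors comes from functional estimation [9], [10], and was applied to covariance problems in [5], [11]. The role of harmonic measure in analytic continuation is classical [12]. Priors normalized so as to make the likelihood explicit were recently used for quantum spectrum estimation [13].

## 2. Model and assumptions

**Assumptions.** All parameters below are fixed as $N\to\infty$.

- **(A1) Fewer samples than dimensions.** $P=cN+O(1)$ with $c>1$.
- **(A2) Bounded spectrum.** $\Sigma$ belongs to $\mathcal S=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$, where $\kappa>1$ is known.
- **(A3) Logarithmic functional.** $f=f_\mu+h$, where
$$f_\mu(t)=\int\log(t+\tau)\,\mu(d\tau).$$
Here $\mu$ is a finite positive measure on $[\tau_0,c-1]$, with $0\le\tau_0<\sqrt c-1$. For some $\gamma\geq0$ and all small $\epsilon>0$, it satisfies $\mu([\tau_0,\tau_0+\epsilon])\gtrsim\epsilon^\gamma$. The function $h$ is real on the real axis and holomorphic near the disc $|t-1|\le\sqrt c$.

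The log-determinant corresponds to $\mu=\delta_0$, $h=0$ and $\tau_0=\gamma=0$. Constants may depend on $c,\kappa,f$ and the bound in (A1), and $N$ is taken sufficiently large. The minimax risk is
$$\mathcal R(f)=\inf_{\widehat L}\ \sup_{\Sigma\in\mathcal S}\ \mathbb E\,\big|\widehat L-\operatorname{tr}f(\Sigma)\big|.$$
Its exponent is given by
$$\rho=1-\frac1\kappa,\qquad v(t)=\int_\rho^t\frac{dx}{\sqrt{x(x-\rho)(c-\rho x)}},\qquad \omega=\frac{v(1+\tau_0)}{v(\sqrt c)}\in(0,1).\tag{1}$$

**Sample spectra and concentration.** The Marchenko–Pastur law $\nu_c$ has an atom at zero and a density on $[s_-,s_+]$, where $s_\pm=(\sqrt c\pm1)^2$. With $s(z)=1+c-z-c/z$, its Stieltjes transform satisfies
$$c\int\frac{\nu_c(dy)}{y-s(z)}=\frac z{1-z},\qquad z\in(0,\sqrt c)\setminus\{1\}.\tag{2}$$
The map $s$ sends $[1,\sqrt c]$ increasingly onto $[0,s_-]$, and the circle $|z|=\sqrt c$ onto $[s_-,s_+]$.

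**Theorem 1** (Standard estimates; from [14]–[17]).

(a) *Let $G$ be an $n\times p$ standard Gaussian matrix with $n\le p$. Each of the inequalities $\sigma_{\max}(G)\le\sqrt p+\sqrt n+t$ and $\sigma_{\min}(G)\ge\sqrt p-\sqrt n-t$ fails with probability at most $e^{-t^2/2}$.*

(b) *If $G$ is $N\times P$, the Kolmogorov distance between the spectral distribution of $G^\top G/N$ and $\nu_c$ is $O_{\mathbb P}(N^{-1/2})$.*

(c) *Under a smooth density $e^{-\Psi}$ on an open convex set, with $\nabla^2\Psi\succ0$,*
$$\operatorname{Var}F\le\mathbb E\langle(\nabla^2\Psi)^{-1}\nabla F,\nabla F\rangle.$$

(d) *If $\nabla^2\Psi\succeq I/2$ on the whole space and $F$ is $L$-Lipschitz, then $\log\mathbb Ee^{t(F-\mathbb EF)}\le t^2L^2$ for all real $t$.*

## 3. Spectral functionals in large dimension

**Chebyshev functions of the disc.** Both bounds use functions that are bounded on $[0,\rho]$, which contains the spectrum of $I-\Sigma$, and grow rapidly away from it. Let $T_m$ be the Chebyshev polynomial of degree $m$.

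**Lemma 1** (Conformal map). *There are $R>1$ and a univalent function $\Phi$ on $\mathbb C\setminus[c/\rho,\infty)$, mapping $[0,\rho]$ increasingly onto $[-1,1]$, with the following properties. The continuous function $V=\operatorname{Re}\operatorname{arccosh}\Phi\geq0$ vanishes on $[0,\rho]$ and is harmonic elsewhere. The difference $V(z)-\log R$ has the sign of $|z|-\sqrt c$, and*
$$V(t)=\frac{v(t)}{v(\sqrt c)}\log R\qquad(\rho\le t<c/\rho).$$
*The function $Q_m=T_m\circ\Phi$ satisfies $\sinh(mV)\le|Q_m|\le\cosh(mV)$, and $Q_m=\cosh(mV)$ on $[\rho,c/\rho)$.*

*Proof.* By the Schwarz–Christoffel formula, $v$ maps the upper half-plane onto a rectangle $(0,2a)\times(0,b)$. It sends $\rho,c/\rho,\infty,0$ to $0,2a,2a+ib,ib$. The involution $z\mapsto c/\bar z$ exchanges $\rho$ with $c/\rho$ and $0$ with $\infty$. It therefore corresponds to reflection in the line $\operatorname{Re}v=a$. Hence the semicircle $|z|=\sqrt c$ maps to that line, and $a=v(\sqrt c)$.

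Set $\Phi=\cosh(\pi v/b)$ and $R=e^{\pi a/b}$. Then $\Phi$ maps the upper half-plane conformally onto the upper half of an ellipse, and is real on $(-\infty,c/\rho)$. Extend it by reflection. The claims follow from $T_m(\cosh w)=\cosh(mw)$. ∎

### 3.1. Indistinguishable spectra and lower bound

In this subsection, set
$$m=\Big\lceil\frac{\log N}{\log R}\Big\rceil,\qquad r=\Big\lfloor\frac N{m^4}\Big\rfloor,\qquad q=rm,\qquad \delta_N=rR^{-m\omega}\asymp\frac{N^{1-\omega}}{\log^4N}.$$
In particular, $q/N\le m^{-3}$. Let $J=[s_--\frac1{2m^2},\,s_++\frac1{2m^2}]$.

**Two sets of spikes.** For $b\in\{0,1\}$, the equation $Q_m=-b/2$ has exactly $m$ solutions, all simple and in $(0,\rho)$. Multiply them by $1-1/m$ and call the results $x_{b1},\dots,x_{bm}$. Define
$$d_{bj}=-s(x_{bj})=\frac{(1-x_{bj})(c-x_{bj})}{x_{bj}},\qquad E(z)=\sum_{j=1}^m\log\frac{z-x_{1j}}{z-x_{0j}}.$$
The function $E$ is holomorphic off $[0,\rho]$ and vanishes at infinity. Since $|T_m(-1)|=1$ and $|T_m'|\le m^2$ on $[-1,1]$, we have $x_{bj}\gtrsim m^{-2}$. Thus $1\lesssim d_{bj}\lesssim m^2$. Finally, put
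$$\chi(y)=A+r\sum_{j=1}^m\log\frac{1+y/d_{1j}}{1+y/d_{0j}},\qquad A=r\,[E(1)+E(c)].$$
This function will give the log-likelihood ratio. It is small on the sample bulk and large in the gap below it.

**Lemma 2** (Size of $\chi$). *For some constant $C$:*

(i) *$|\chi|\le Cm^{-4}$ and $|\chi'|\le Cm^{-2}$ on $J$;*

(ii) *$\chi(s(z))\ge C^{-1}re^{-mV(z)}-Cm^{-4}$ for $z\in[1,\sqrt c]$;*

(iii) *$|\chi|\le CN$ on $[0,\infty)$.*

*Proof.* Let $\widetilde E(z)=E((1-1/m)z)$ and $\ell=\log(1+1/(2Q_m))$. Both are holomorphic in $\{|z|<c/\rho\}\setminus[0,\rho]$. The zeros and poles of $e^{\ell-\widetilde E}$ cancel, so $\ell-\widetilde E$ extends holomorphically across $[0,\rho]$. Because $\widetilde E$ is holomorphic outside the slit and vanishes at infinity, Cauchy's formula gives
$$\ell(z)-\widetilde E(z)=\frac1{2\pi i}\oint_{|\zeta|=c}\frac{\ell(\zeta)}{\zeta-z}\,d\zeta=O(R^{-m}),\qquad |z|\le\frac{\sqrt c+c}2.$$
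Here we used $\ell=O(R^{-m})$ for $\sqrt c\le|\zeta|\le c$, from Lemma 1. The maximum principle outside the circle $|z|=\sqrt c$ now gives
$$|E(z)|\lesssim R^{-m}\qquad\text{for }|z|\ge(1-1/m)\sqrt c.\tag{3}$$
Since $V$ is Lipschitz on $[1,c]$, we also obtain
$$E(z)\ge C^{-1}e^{-mV(z)}-CR^{-m}\qquad\text{for }z\in[1,\sqrt c].\tag{4}$$

For $d=-s(x)$ we have
$$1+\frac{s(z)}d=\frac{(z-x)(c/z-x)}{(1-x)(c-x)}.$$
By continuation from $z=1$, it follows that
$$\chi(s(z))=r\,[E(z)+E(c/z)],\qquad \rho<|z|<c/\rho.$$
As $rR^{-m}\le m^{-4}$, (3) and (4) prove (ii).

The image under $s$ of the annulus $(1-1/m)\sqrt c\le|z|\le\sqrt c$ is a filled ellipse containing the complex $m^{-2}$-neighborhood of $[s_-,s_+]$. There $|\chi|\lesssim m^{-4}$ by (3), and Cauchy's estimate proves (i). For (iii), use $|A|\lesssim q$ and $|\chi-A|\le r\sum_j|\log(d_{0j}/d_{1j})|\lesssim q\log m$. ∎

**Priors with an explicit likelihood.** Fix $b$, and list each $d_{bj}$ exactly $r$ times as $d_1,\dots,d_q$. Start with independent Gaussian variables:

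- a matrix $U\in\mathbb R^{P\times q}$ with independent columns $u_i\sim\mathcal N(0,I/(Nd_i))$;
- a standard Gaussian matrix $X\in\mathbb R^{N\times P}$;
- a standard Gaussian vector $\xi\in\mathbb R^P$.

For $\lambda\in[0,1]$, let $\mathbb P_{b,\lambda}$ be their joint law reweighted by
$$\frac1{Z_b(\lambda)}\exp\Big(-\frac12\|XU\|_F^2-\frac\lambda2\|U^\top\xi\|^2\Big),\tag{5}$$
where $Z_b(\lambda)$ is the normalizing constant. Given $U$, the rows of $X$ and the vector $\xi$ are independent, with
$$\mathbf x_i\sim\mathcal N(0,\Sigma),\qquad \Sigma=(I+UU^\top)^{-1},\qquad \xi\sim\mathcal N\big(0,(I+\lambda UU^\top)^{-1}\big).$$

Let $\pi_{b,\lambda}$ be the law of $U$. Our priors are $\pi_b=\pi_{b,0}$, and $\mathbb P_b$ denotes the resulting law of $X$. The auxiliary observation $\xi$ is used only in the analysis.

Let $Y_\lambda$ be $1/N$ times the $(N+1)\times(N+1)$ Gram matrix of $\mathbf x_1,\dots,\mathbf x_N,\sqrt\lambda\,\xi$. Integrating out $U$ in (5) shows that $(X,\xi)$ has density
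$$Z_b(\lambda)^{-1}\prod_{i=1}^q\det(I+Y_\lambda/d_i)^{-1/2}\tag{6}$$
with respect to the standard Gaussian law. The log-likelihood ratio of $(X,\xi)$, for $b=1$ against $b=0$, is therefore exactly
$$\tfrac12\big[\Xi(\lambda)-\operatorname{tr}\chi(Y_\lambda)\big],\qquad \Xi(\lambda)=2\log\frac{Z_0(\lambda)}{Z_1(\lambda)}+(N+1)A.\tag{7}$$

All estimates below are uniform in $b$ and $\lambda$. Write $L_\lambda=\log\det(I+\lambda U^\top U)$ and $S=X^\top X/N$.

**Lemma 3** (Concentration of the priors). *We have $\operatorname{Var}_{\pi_b}L_\lambda=o(1)$, $\mathrm{KL}(\pi_{b,\lambda}\|\pi_b)=o(1)$, and*
$$\mathbb E_{\pi_b}L_\lambda=-2\log\frac{Z_b(\lambda)}{Z_b(0)}+o(1).$$

*Proof.* Reweight $\pi_b$ by $e^{-tL_\lambda/2}$, with $0\le t\le1$. At $t=1$ this gives $\pi_{b,\lambda}$. With $D=\operatorname{diag}(d_i)$, the matrix $\Gamma=U^\top U$ has density on the positive definite cone proportional to
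$$(\det\Gamma)^{(P-q-1)/2}\,e^{-N\operatorname{tr}(D\Gamma)/2}\det(I+\Gamma)^{-N/2}\det(I+\lambda\Gamma)^{-t/2}.$$
Use an eigenbasis of $\Gamma$, with eigenvalues $\theta_i$. The second derivative of the negative log-density in a symmetric direction $H$ is
$$\frac12\sum_{i,j}H_{ij}^2\left[\frac{P-q-1}{\theta_i\theta_j}-\frac N{(1+\theta_i)(1+\theta_j)}-\frac{t\lambda^2}{(1+\lambda\theta_i)(1+\lambda\theta_j)}\right].$$
This is at least $\frac12(P-q-N-2)\sum_{i,j}H_{ij}^2/(\theta_i\theta_j)$. Since $c>1$, Theorem 1(c) gives
$$\operatorname{Var}_tL_\lambda\le\frac2{P-q-N-2}\,\mathbb E_t\sum_i\Big(\frac{\lambda\theta_i}{1+\lambda\theta_i}\Big)^2\lesssim\frac qN.$$

Thus $\Lambda(t)=\log\mathbb E_{\pi_b}e^{-tL_\lambda/2}$ satisfies $0\le\Lambda''\lesssim q/N$ on $[0,1]$. The remaining claims follow because $\Lambda(0)=0$, $\Lambda'(0)=-\frac12\mathbb E_{\pi_b}L_\lambda$, $\Lambda(1)=\log(Z_b(\lambda)/Z_b(0))$, and the divergence equals $\Lambda'(1)-\Lambda(1)$. ∎

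Let $\mathcal G$ be the event that $J$ contains all eigenvalues of $XX^\top/N$, the $N$ largest eigenvalues of $Y_\lambda$, and, when $\lambda=1$, also its smallest eigenvalue.

**Lemma 4** (Location of the spectra). *Under $\mathbb P_{b,\lambda}$, the event $\mathcal G$ fails with probability at most $3e^{-\sqrt N/2}$, and the spectral distribution of $S$ is within Kolmogorov distance $O_{\mathbb P}(m^{-3})$ of $\nu_c$. Moreover, $\pi_b(\Sigma\in\mathcal S)\to1$.*

*Proof.* Condition on $U$. The $N+1$ vectors defining $Y_\lambda$ are independent centered Gaussians with covariances at most $I$. By Anderson's inequality, the operator norm of the matrix they form is stochastically dominated by that of a standard Gaussian matrix. On the orthogonal complement of the columns of $U$, both $X$ and $\xi$ are standard Gaussian, in dimension $P-q$.

Theorem 1(a) with $t=N^{1/4}$ therefore bounds the largest eigenvalue of $Y_\lambda$ by $s_++O(m^{-3})$. It bounds the smallest eigenvalue of $XX^\top/N$, and that of $Y_1$, from below by $s_--O(m^{-3})$. Interlacing gives the claim about $\mathcal G$.

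Given $U$, the matrix $X$ differs from a standard Gaussian matrix by rank at most $q$. The rank inequality for spectral distributions and Theorem 1(b) give the second claim.

For the last claim, take $\lambda=0$ and condition on $X$ instead. By (5), the columns $u_i$ are independent with laws $\mathcal N(0,N^{-1}(S+d_iI)^{-1})$. Hence $\mathbb E[U^\top U\mid X]$ is diagonal. By (2), its entry corresponding to $d_{bj}$ is
$$\frac{x_{bj}}{1-x_{bj}}+O_{\mathbb P}(m^{-3})\le(1-1/m)(\kappa-1)+O_{\mathbb P}(m^{-3}),$$
uniformly in $j$.

For a unit vector $a\in\mathbb R^q$, the vector $Ua$ is conditionally Gaussian with covariance of norm $O(1/N)$. By Bernstein's inequality, $\|Ua\|^2$ is within $C\sqrt{q/N}$ of its conditional mean except with probability $2e^{-4q}$. A union bound over a $1/4$-net of size $9^q$ gives
$$\big\|U^\top U-\mathbb E[U^\top U\mid X]\big\|=O_{\mathbb P}(m^{-3/2}).$$
Consequently $\|U\|^2\le\kappa-1$ with probability tending to one. ∎

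Let $\bar\chi$ be the continuous function that equals $\chi$ on $J$ and is constant on either side of $J$. Put $B(X)=\operatorname{tr}\bar\chi(XX^\top/N)$.

**Lemma 5** (Indistinguishability). *We have $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$. With $\bar B=\mathbb E_{0,0}B$, we also have $\mathbb E_{b,\lambda}B=\bar B+o(1)$.*

*Proof.* For $a>0$, put $M=(aI+XX^\top)^{-1}$. The second derivative of $\log\det(aI+XX^\top)$ in a direction $H$ is
$$2\operatorname{tr}(MHH^\top)-\big\|M^{1/2}(XH^\top+HX^\top)M^{1/2}\big\|_F^2\ge-\frac4a\|H\|_F^2,$$
because $\|M^{1/2}X\|\le1$. Apply this with $a=Nd_i$ in (6). The negative log-density of $\mathbb P_b$ has Hessian at least $(1-Cq/N)I\succeq I/2$.

By Lemma 2(i), the function $\sigma\mapsto\bar\chi(\sigma^2)$ is $O(m^{-2})$-Lipschitz. The singular values are $1$-Lipschitz from the Frobenius norm to the Euclidean norm. By Cauchy–Schwarz, $B$ is therefore $O(m^{-2})$-Lipschitz. Theorem 1(d) yields
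$$\log\mathbb E_{b,0}\,e^{t(B-\mathbb E_{b,0}B)}\lesssim t^2m^{-4}.\tag{8}$$

On $\mathcal G$, the ratio $d\mathbb P_1/d\mathbb P_0$ equals $a_Ne^{-(B-\bar B)/2}$ for a deterministic $a_N$. By (8), the exponential tends to $1$ in $L^2(\mathbb P_0)$. Since $\mathcal G$ has probability tending to one under both laws, $a_N\to1$. Thus the ratio tends to $1$ in $\mathbb P_0$-probability, which proves the first claim.

By (8), $B$ is within $o_{\mathbb P}(1)$ of its mean under each law. The first claim then forces $\mathbb E_{1,0}B=\bar B+o(1)$.

Finally, the law of $X$ given $U$ does not depend on $\lambda$. Data processing, the variational formula for relative entropy, and (8) at $t=\pm1$ give
$$|\mathbb E_{b,\lambda}B-\mathbb E_{b,0}B|\le\mathrm{KL}(\pi_{b,\lambda}\|\pi_b)+O(m^{-4})=o(1).\qquad∎$$

It remains to separate the functionals. The auxiliary observation does this by creating one eigenvalue in the gap, where $\chi$ is large. Its location follows from the usual outlier calculation for spiked models [18].

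**Lemma 6** (Separation). *Let $\Delta(\tau)=(\mathbb E_{\pi_1}-\mathbb E_{\pi_0})\log\det(\Sigma+\tau I)$. Then $\Delta(\tau)\ge-o(1)$ uniformly for $\tau\ge0$, and $\Delta(\tau)\gtrsim\delta_N$ uniformly for $\tau\in[\tau_0,\tau_0+1/m]$.*

*Proof.* With $\lambda=\tau/(1+\tau)$,
$$\log\det(\Sigma+\tau I)=P\log(1+\tau)+L_\lambda-L_1.\tag{9}$$
Lemma 3 gives $\Delta(\tau)=\Xi(\lambda)-\Xi(1)+o(1)$. Both relative entropies associated with (7) are nonnegative, so
$$\mathbb E_{1,\lambda}\operatorname{tr}\chi(Y_\lambda)\le\Xi(\lambda)\le\mathbb E_{0,\lambda}\operatorname{tr}\chi(Y_\lambda).$$

Let $y_{\min}$ be the smallest eigenvalue of $Y_\lambda$. The eigenvalues of $XX^\top/N$ interlace those of $Y_\lambda$, and $\bar\chi$ has supremum norm and total variation $o(1)$. On $\mathcal G$, therefore,
$$\operatorname{tr}\chi(Y_\lambda)=B(X)+\chi(y_{\min})+o(1).$$
The complement of $\mathcal G$ contributes $o(1)$ to expectations, by Lemmas 2(iii) and 4. When $\lambda=1$, we have $\chi(y_{\min})=o(1)$ on $\mathcal G$. Lemma 5 now gives
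$$\Delta(\tau)\ge\mathbb E_{1,\lambda}\big[\chi(y_{\min})\mathbf 1_{\mathcal G}\big]-o(1).\tag{10}$$
By Lemma 2(i)–(ii), $\chi(y_{\min})\ge-o(1)$ on $\mathcal G$. This proves the first claim.

For the second, set $z=1+\tau$, $z_1=1+\tau_0+2/m$ and $y_1=s(z_1)$. Then $y_1\asymp z_1-1$, and $y_1$ stays a fixed distance below $J$. On $\mathcal G$, the block $XX^\top/N-y_1I$ of $Y_\lambda-y_1I$ is positive definite. Its Schur complement is
$$y_1(\lambda\Theta-1),\qquad \Theta=N^{-1}\xi^\top(y_1I-S)^{-1}\xi.$$
So $y_{\min}\le y_1$ whenever $\lambda\Theta\le1$.

On $\mathcal G$, the resolvent in $\Theta$ has norm $O(1/y_1)$. Given $(U,X)$, the covariance of $\xi$ is at most $I$ and differs from $I$ by rank at most $q$. Hence
$$\Theta=N^{-1}\operatorname{tr}(y_1I-S)^{-1}+O_{\mathbb P}\Big(\frac{q/N+N^{-1/2}}{y_1}\Big).$$
The function $y\mapsto1/(y_1-y)$ on $\{0\}\cup J$ has an extension of total variation $O(1/y_1)$. Lemma 4 and (2) thus give $\Theta=\frac{z_1}{z_1-1}(1+O_{\mathbb P}(m^{-3}))$. On the other hand,
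$$\lambda\,\frac{z_1}{z_1-1}=1-\frac{z_1-z}{z(z_1-1)}\le1-\frac1{Cm}.$$
It follows that $y_{\min}\le y_1$ with probability tending to one. On that event, Lemma 2(ii) gives $\chi(y_{\min})\gtrsim re^{-mV(z_1)}\gtrsim\delta_N$. Substituting in (10) completes the proof. ∎

**Theorem 2** (Lower bound). *Under (A1)–(A3), $\mathcal R(f_\mu)\gtrsim N^{1-\omega}(\log N)^{-4-\gamma}$.*

*Proof.* By Lemma 6, the two prior means of $\operatorname{tr}f_\mu(\Sigma)$ differ by
$$\delta=\int\Delta\,d\mu\gtrsim\delta_Nm^{-\gamma}\to\infty.$$
By (9) and Lemma 3, both prior variances are $o(1)$.

Suppose an estimator had risk at most $\delta/40$ on $\mathcal S$. By Markov's inequality and Lemma 4, under either prior it would be at distance less than $\delta/2$ from that prior's mean with probability at least $9/10-o(1)$. Thresholding at the midpoint would then distinguish $\mathbb P_0$ from $\mathbb P_1$, contradicting Lemma 5. ∎

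### 3.2. Corrected estimator

We first remove the bias from powers of $W=X^\top X$. Consider polynomials in formal variables $w,y_1,y_2,\dots$, with $\deg w=1$ and $\deg y_l=l$. They are evaluated at $w=W$ and $y_l=\operatorname{tr}W^l$. For a monomial $M$ in the $y_l$, define
$$\mathcal D(w^jM)=jw^jM+\sum_{l=1}^jy_lw^{j-l}M+2\sum_{l\ge1}l\,w^{j+l}\frac{\partial M}{\partial y_l},$$
and extend linearly. Gaussian integration by parts, with $\partial W/\partial X_{ia}=e_a\mathbf x_i^\top+\mathbf x_ie_a^\top$, gives the following form of the Stein–Haff identity [19]:
$$\mathbb E[WH(W)]=\Sigma\,\mathbb E\big[((N+\mathcal D)H)(W)\big].$$

On homogeneous polynomials of degree $k$, the operator $\mathcal D$ preserves the degree and has norm at most $2k$ for the $\ell^1$ norm of the coefficients. Thus, for $2k<N$, we can set
$$F_0=1,\qquad F_{k+1}=w\,(N+\mathcal D)^{-1}F_k.\tag{11}$$
By induction, $\mathbb EF_k(W)=\Sigma^k$. For a real polynomial $g$, write $g(1-t)=\sum_{k\le K}b_kt^k$. Then
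$$\widehat L_g=\sum_{k\le K}b_k\operatorname{tr}F_k(W)\tag{12}$$
is unbiased for $\operatorname{tr}g(I-\Sigma)$.

**Lemma 7** (Variance). *Let $P\le cN+O(1)$, $\Sigma\in\mathcal S$ and $K=O(\log N)$. For fixed $a\ge\sqrt c$,*
$$\operatorname{Var}\widehat L_g\lesssim\max_{|z|=a}|g'(z)|^2\ \sum_{k=1}^K\frac1k\Big(\frac c{a^2}\Big)^k.$$

*Proof.* Form a second unbiased estimator $\widetilde L$, a variant of the cycle statistics of [5]. It replaces each $\operatorname{tr}(I-\Sigma)^j$ by the average of
$$\operatorname{tr}\big[(I-\mathbf x_{i_1}\mathbf x_{i_1}^\top)\cdots(I-\mathbf x_{i_j}\mathbf x_{i_j}^\top)\big]$$
over ordered tuples of distinct indices. The statistic $W$ is complete and sufficient for the full exponential family $\Sigma\succ0$. Hence $\widehat L_g=\mathbb E[\widetilde L\mid W]$, and it suffices to bound $\operatorname{Var}\widetilde L$.

Work in an eigenbasis of $I-\Sigma$, with eigenvalues $x_l\in[0,\rho]$. Write $\mathbf x_i\mathbf x_i^\top=\Sigma+\Sigma^{1/2}H_i\Sigma^{1/2}$. The matrices $H_i$ are independent and centered, with
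$$\mathbb E[H_i(j,l)H_i(j',l')]=\delta_{jj'}\delta_{ll'}+\delta_{jl'}\delta_{lj'}.\tag{13}$$
Let $(N)_k=N!/(N-k)!$. The part of $\widetilde L$ of order $k\geq1$ in the $H_i$ is
$$\frac1{(N)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\ \sum_{l_1,\dots,l_k}\alpha(l)\,H_{i_1}(l_1,l_2)\cdots H_{i_k}(l_k,l_1),$$
where
$$\alpha(l)=\frac{(-1)^k}{2\pi i\,k}\oint_{|z|=a}g'(z)\prod_{j=1}^k\frac{1-x_{l_j}}{z-x_{l_j}}\,dz.$$
Indeed, summing over the intervening powers of $I-\Sigma$ gives this integral with $g(z)/(z-x_{l_1})$ in place of $g'(z)/k$. Averaging over cyclic shifts and integrating by parts gives the displayed form. Since $|z-x|\ge a-x\ge a(1-x)$,
$$|\alpha(l)|\le k^{-1}a^{1-k}\max_{|z|=a}|g'(z)|.$$

Terms involving different sets of samples are orthogonal, and all covariances in (13) are nonnegative. The variance of the part of order $k$ is therefore at most
$$\frac{\max_l\alpha(l)^2}{(N)_k}\sum_{\sigma\in\mathfrak S_k}\mathbb E\big[\operatorname{tr}(H_1\cdots H_k)\operatorname{tr}(H_{\sigma(1)}\cdots H_{\sigma(k)})\big].$$

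Expand the expectations by (13). The first trace defines a fixed perfect matching of the $2k$ index positions of $H_1,\dots,H_k$. A permutation $\sigma$, together with a choice of one term of (13) for each matrix, defines a second matching. The contribution is $P$ raised to the number of cycles in the union of the two matchings. Each second matching arises at most $2k$ times, since a starting position determines the order and orientation of all the matrices.

By Wick's formula, the sum of these powers of $P$ over all matchings is $\mathbb E(\chi_P^2)^k=P(P+2)\cdots(P+2k-2)$. This is $O(c^k(N)_k)$, uniformly for $k\le K$. Summing over $k$ proves the lemma. ∎

**Choice of the polynomial.** From now on, take $m=\lceil\log(N/\log N)/\log R\rceil$. Define
$$D_z(x)=\frac{Q_m(z)-Q_m(x)}{(z-x)\,Q_m(z)},\qquad G(x)=f_\mu(1)+h(1-x)-\int_0^x\!\!\int D_{1+\tau}(y)\,\mu(d\tau)\,dy.\tag{14}$$
The singularity of $D_z$ at $x=z$ is removable. Thus $G$ is holomorphic on a fixed disc of radius larger than $\sqrt c$, and is bounded there by $e^{O(m)}$. Let $g$ be its Taylor polynomial of degree $K=\lceil C\log N\rceil$. For a large enough constant $C$, both $|g-G|$ and $|g'-G'|$ are at most $1/N$ on $|x|\le\sqrt c$. We can now state the main result.

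**Theorem 3** (Minimax rate). *Under (A1)–(A3), with $\omega$ given by (1),*
$$\frac{N^{1-\omega}}{(\log N)^{4+\gamma}}\ \lesssim\ \mathcal R(f)\ \lesssim\ \Big(\frac N{\log N}\Big)^{1-\omega}\sqrt{\log\log N}.$$
*The estimator $\widehat L_g$ attains the upper bound in root mean square, in every dimension $P\le cN+O(1)$. For the holomorphic part alone, $\mathcal R(h)=O(1)$.*

*Proof.* For $x\in[0,\rho]$,
$$G(x)-f(1-x)=\int\frac{\mu(d\tau)}{Q_m(1+\tau)}\int_0^x\frac{T_m(\Phi(y))}{1+\tau-y}\,dy.$$
The polynomial $T_m$ has a primitive bounded by $1/(m-1)$ on $[-1,1]$. Changing variables by $\Phi$ and integrating by parts shows that the inner integral is $O(1/m)$. Also $Q_m(1+\tau)\ge R^{m\omega}/2$. The bias of $\widehat L_g$ is therefore
$$O(NR^{-m\omega}/m+1)=O\big((N/\log N)^{1-\omega}\big).$$

For the variance, let $|x|=\sqrt c$ and fix $z_*\in(1+\tau_0,\sqrt c)$. If $z\in[1+\tau_0,z_*]$, then $|z-x|\gtrsim1$, so $|D_z(x)|\lesssim R^{m(1-\omega)}$. If $z\in[z_*,c]$, then
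$$|D_z(x)|\lesssim mR^me^{-mV(z_*)}\lesssim R^{m(1-\omega)}.$$
The first inequality is immediate when $|z-x|\ge1/m$. Otherwise it follows from Cauchy's estimate for $Q_m'$, since $|Q_m|\lesssim R^m$ on the disc of radius $\sqrt c+2/m$. The second holds because $V(z_*)>\omega\log R$.

Hence $|g'|\lesssim(N/\log N)^{1-\omega}$ on the circle. Lemma 7 with $a=\sqrt c$ proves the upper bound.

For $h$ alone, use a Taylor polynomial of $h(1-x)$ of degree $\lceil C\log N\rceil$, and apply Lemma 7 with $a$ slightly larger than $\sqrt c$. Both bias and variance are $O(1)$. Finally, $\mathcal R(f)\ge\mathcal R(f_\mu)-\mathcal R(h)$, so Theorem 2 gives the lower bound. ∎

**Remark 1** (Harmonic measure). By Lemma 1, $\omega$ is the probability that planar Brownian motion started at $1+\tau_0$ reaches the circle $|z|=\sqrt c$ before the segment $[0,\rho]$. By the strong maximum principle, $\omega$ is strictly decreasing in $c$.

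## 4. Application to entropy and mutual information

### 4.1. Rates for information measures

Write $\omega_0$ for the exponent (1) at $\tau_0=0$.

**Theorem 4** (Information measures). *Under (A1)–(A2), each of the following has minimax absolute error $N^{1-\omega_0}$, up to powers of $\log N$:*

(i) *the entropy of $\mathcal N(0,\Sigma)$;*

(ii) *its Kullback–Leibler divergence to $\mathcal N(0,I)$;*

(iii) *its squared Fréchet distance to $\mathcal N(0,I)$;*

(iv) *the mutual information between two complementary blocks of coordinates, each containing at least a fixed positive fraction of the coordinates.*

*The information gain $\frac12\log\det(I+\Sigma/\tau)$ has a phase transition at $\tau=\sqrt c-1$. For $0<\tau<\sqrt c-1$, its minimax error is $N^{1-\omega}$ up to logarithms, with $\tau_0=\tau$ in (1). For $\tau>\sqrt c-1$, it is of order one.*

*Proof.* For (i) and (ii), apply Theorem 3 to $\log t$ and to $\log t+1-t$. For (iii), the squared distance is $\operatorname{tr}(\Sigma+I-2\Sigma^{1/2})$, and
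$$\sqrt t=\frac1{2\pi}\int_0^\infty\log(1+t/\tau)\,\tau^{-1/2}\,d\tau.$$
The part of the integral over $\tau>c-1$ is holomorphic near $|t-1|\le\sqrt c$. So $2\sqrt t-t-1$ satisfies (A3) with $\tau_0=0$ and $\gamma=1/2$.

For (iv), the mutual information is the sum of the two block entropies minus the joint entropy. Both blocks satisfy (A2), and both have dimension at most $c'N$ for some $c'\in(1,c)$. By Theorem 3 and Remark 1, their entropies can be estimated with error $O(N^{1-\omega_0-\epsilon})$ for some $\epsilon>0$. The minimax risks of the mutual information and of the joint entropy differ by at most this amount.

For the information gain, Theorem 3 gives everything except the constant lower bound when $\tau>\sqrt c-1$. For that, compare $\Sigma=I$ with $\Sigma=(1-1/N)I$. The sample laws have bounded relative entropy, and the functionals differ by order one. Le Cam's two-point bound applies. ∎

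The estimator is summarized below.

> **Algorithm 1: Corrected estimation of $\operatorname{tr}f(\Sigma)$**
>
> **Input:** data $X$, constants $c,\kappa$, and a function $f$ satisfying (A3).
>
> 1. **Approximation.** Form $G$ in (14), its Taylor polynomial $g$ of degree $K$, and the coefficients $b_k$ of $g(1-t)$.
> 2. **Bias correction.** Compute $F_0,\dots,F_K$ by (11).
> 3. **Sample spectrum.** Compute the singular values of $X$, and from them $\operatorname{tr}W^l$ for $l\le K$.
> 4. **Output.** Return $\widehat L_g$ from (12).

**Remark 2** (Cost). Steps 1 and 2 do not depend on the data. The monomials of degree at most $K$ are counted by integer partitions, so there are $e^{O(\sqrt K)}=N^{o(1)}$ of them. Once the $b_k$ are tabulated, the algorithm needs one singular value decomposition and $O(N\log N)$ further arithmetic operations.

### 4.2. Numerical illustration

In terms of the incomplete and complete elliptic integrals of the first kind, (1) reads
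$$\omega_0=\frac{2F(\varphi,k)}{K(k)},\qquad k^2=1-\frac{\rho^2}c,\qquad\sin\varphi=\frac1{k\sqrt\kappa}.$$
The table gives rounded values of this formula.

| | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|
| $c=1.25$ | 0.91 | 0.66 | 0.26 |
| $c=2$ | 0.78 | 0.44 | 0.15 |
| $c=10$ | 0.55 | 0.26 | 0.08 |

For example, take twice as many dimensions as samples and $\kappa=10$. The best worst-case error for the entropy is then about $N^{0.56}$ nats, or $N^{-0.44}$ per coordinate. As $c\downarrow1$, we have $\omega_0\to1$, which matches the bounded error available for $c<1$. For fixed $c$ and large $\kappa$, $\omega_0$ is of order $\kappa^{-1/2}$.

## 5. Conclusion

We determined the minimax exponent for estimating Gaussian entropy, mutual information and related spectral functionals when the dimension is a fixed multiple $c>1$ of the sample size. The exponent is a harmonic measure, and it is attained by an estimator that uses only the sample eigenvalues. The exact logarithmic factor, adaptation to unknown spectral bounds, and the extension to non-Gaussian data remain open.
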